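# Abundance inference when covariates are missing at random: efficient finite-sample confidence limits and likelihood theory without inverse moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the logistic capture-recapture model in which covariates are recorded with a positive probability that depends only on the number of captures. Liu, Liu, Li, Qin and Zhu (2025) gave normal and chi-square limits for its empirical likelihood, assuming a finite inverse moment of the probability of a complete observation. We strengthen their theorem in two directions.

First, we remove the inverse moment. Assuming at least two occasions and non-collinear covariates with a weighted second moment, we approximate the whole profile likelihood ratio. Its chi-square limit holds if and only if the truncated inverse moment is slowly varying. Otherwise, coverage can tend to zero.

Second, we construct a lower confidence limit for the abundance with guaranteed coverage at every population size and for every covariate distribution, with unknown regression coefficients and recording probabilities. A matching upper limit is available when a positive lower bound on the probability of a complete observation is known. Under the same design conditions and the original moment condition, these limits agree to first order with the likelihood ratio limits, and no valid lower limit is asymptotically more accurate.

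## 1 Introduction

Capture-recapture sampling is a standard way to learn the size of a closed population that cannot be enumerated. Individuals differ in how easily they are caught, and Huggins (1989) and Alho (1990) described these differences by a logistic regression on covariates. Liu, Li and Qin (2017) combined this model with the empirical likelihood of Owen (1988).

In field studies, some captured individuals have unrecorded covariates. Lee, Hwang and Tapsoba (2016) handled this by weighting and imputation. Liu, Liu, Li, Qin and Zhu (2025), henceforth LLLQZ, developed a full likelihood. Their Theorem 1 gives a normal limit for its maximizer and chi-square limits for its likelihood ratios. Liu, Liu, Li and Zhang (2025) allowed continuous, always-observed covariates through a parametric missingness model. Dulce Rubio, Kennedy and Jewell (2026) derived efficient estimators in a different, log-linear model under a positivity assumption.

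The theorem of LLLQZ leaves two gaps. It requires the reciprocal of the capture probability to be integrable, which can fail for a Laplace covariate and fails for a Student covariate with nonzero slope. It also guarantees nothing at a given population size.

We address both gaps. Under conditions (C1) and (C2) below, which involve no inverse moment, Theorem 1 describes the global maximizer and the entire profile likelihood ratio. Theorem 2 deduces exactly when the chi-square limits hold. Theorem 3 gives a lower confidence limit that is valid in finite samples for every covariate distribution and is asymptotically optimal under (C1) and the moment condition of LLLQZ. It also gives an upper limit when complete observations have a known minimum probability. We know of no earlier limits for this model that are both valid in finite samples and efficient.

Theorem 2 parallels the characterization of the Student statistic by Giné, Götze and Mason (1997). Peng (2004) modified empirical likelihood for heavy-tailed means, and Ma and Wang (2020) obtained stable limits for inverse probability weighting.

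The aim of Theorem 3 goes back to Romano and Wolf (2000), who treated bounded means. We use the test of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026). Its efficiency for means was studied by Ming et al. (2026) and by Ramdas and Martinez-Taboada (2026). Here the variables being averaged depend on unknown parameters, and their number is the target of inference. We handle this with the maximized p-value of Berger and Boos (1994), the orthogonalization of Neyman (1959), and estimating functions of the type used by Scott and Wild (1997).

Section 2 presents the model and the results. Section 3 gives examples and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Full Likelihood Inference

### 2.1 Model and data

Let $N$ be the true value of the abundance $\nu$. The $N$ individuals carry independent copies of $O=(Z,D,\Delta)$. The covariate $Z\in\mathbb R^p$ has first component 1 and unknown law $F$. Given $Z=z$, the number of captures $D$ equals $k$ with probability $b_k(z;\beta_0)$, where
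$$b_k(z;\beta)=\binom Kk g^k(1-g)^{K-k},\qquad g=g(z;\beta)=\frac{e^{\beta^\top z}}{1+e^{\beta^\top z}}.$$
The indicator $\Delta$ equals 1 for a *complete case*, that is, a captured individual whose covariate is recorded. We assume throughout that
$$\mathrm{pr}(\Delta=1\mid Z,D=k)=h_k\in(0,1],\qquad k=1,\dots,K.$$
Thus $\pi(z;\beta)=\sum_{k\ge1}h_kb_k(z;\beta)$ is the probability of a complete case.

We observe $(D,\Delta)$ for the $n$ captured individuals and $Z$ for the $m$ complete cases. We list the complete cases first and the uncaptured individuals last. Our statistics are symmetric, so probability calculations may use the original independent labelling. Let $m_k$ count the individuals with $D=k$ and $\Delta=0$.

Omitted parameters take their true values. Limits are taken as $N\to\infty$ with $(\beta_0,h,F)$ fixed. We use three conditions.

* **(C1)** $K\ge2$, and $Z$ is not almost surely confined to a proper linear subspace.
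* **(C2)** $E[g(Z;\beta_0)\{1-g(Z;\beta)\}|Z|^2]<\infty$ for all $\beta$ near $\beta_0$.
* **(C3)** $E\{1/\pi(Z;\beta)\}<\infty$ for all $\beta$ near $\beta_0$.

Condition (C3) is the moment condition of LLLQZ. Since $\pi/g$ is a polynomial in $g$ that is positive on $[0,1]$, it says that $Ee^{-\beta^\top Z}<\infty$ near $\beta_0$. It therefore implies (C2).

Condition (C2) also holds whenever $E|Z|^2<\infty$. With one covariate and a nonzero slope it holds for every $F$, because its integrand is then bounded.

### 2.2 Likelihood

Place masses $p_1,\dots,p_m$, summing to one, on the recorded covariates. Put $\gamma_k=\sum_ip_ib_k(Z_i;\beta)$ and $\alpha=(\gamma_0,\dots,\gamma_K)$. The true value $\alpha_0$ has entries $\gamma_{k0}=Eb_k(Z)$. For real $\nu\ge n$, the empirical log-likelihood of LLLQZ is, up to a constant,
$$\ell=\log\binom\nu n+(\nu-n)\log\gamma_0+\sum_{k=1}^Km_k\log\gamma_k+\sum_{i=1}^m\log\{p_ib_{D_i}(Z_i;\beta)\}.\tag{1}$$
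Let $(\hat\nu,\hat\alpha,\hat\beta)$ come from a global maximizer. Let $R(\nu,\alpha,\beta)$ and $R'(\nu)$ be twice the decrease in $\sup\ell$ caused by fixing the displayed arguments.

### 2.3 Estimation and asymptotics

Define the inverse probability weights and their sums by
$$X_i=\Delta_i/\pi(Z_i),\qquad \mathbf X=(X_1,\dots,X_m)^\top,\qquad S=\sum_iX_i,\qquad V^2=\sum_iX_i^2.$$
A generic weight $X$ has $EX=1$ and $EX^2=E(1/\pi)$.

For finite or square-summable sequences $u$ and $x$, put
$$\Psi(u)=\sum_j\{u_j-\log(1+u_j)\},\qquad \mathcal T(y,x)=2\inf\{\Psi(u):x^\top u=-y\},$$
where $\Psi(u)=\infty$ if some $u_j\le-1$. Let $T(\nu)=\mathcal T(S-\nu,\mathbf X)$.

Let $f_k=h_kb_k/\pi$ and $f=(f_1,\dots,f_K)^\top$. Let $\mathcal E\subset L^2(\pi\,dF)$ be the span of $f_1,\dots,f_K$, together with $1/\pi$ when $E(1/\pi)<\infty$. Write an orthonormal basis of $\mathcal E$ as a vector $e(z)$. Define
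$$W_c=E\{\pi\,\mathrm{var}(D\mid Z,\Delta=1)ZZ^\top\},\qquad B=E(\pi\,\partial f/\partial\beta^\top),\qquad H=E(\pi fe^\top),$$
$$P_{kl}=\frac{(1-h_k)1(k=l)}{h_k^2\gamma_{k0}}+\frac1{h_kh_l\gamma_{00}},\qquad \Omega=\mathrm{diag}(W_c,I)+(B,H)^\top P(B,H).$$
Under (C1) and (C2), $\Omega$ is positive definite. When $E(1/\pi)<\infty$, put
$$w=\binom{-E\nabla_\beta\log\pi}{Ee},\qquad \sigma^2=w^\top\Omega^{-1}w>0.$$

**Theorem 1.** *Assume (C1) and (C2). With probability tending to one, a global maximizer exists. Any such maximizer satisfies $\hat\nu/N\to1$ in probability and $\sqrt N(\hat\beta-\beta_0)\overset d\to N(0,\Sigma)$, where $\Sigma$ is the leading $p\times p$ block of $\Omega^{-1}$.*

*(a) If $E(1/\pi)<\infty$, then $\sqrt N\{\log(\hat\nu/N),\hat\alpha-\alpha_0,\hat\beta-\beta_0\}$ has a centred normal limit whose first coordinate has variance $\sigma^2$. For every $c>0$,*
$$\sup_{\nu\ge n}\Big|\min\{R'(\nu),c\}-\min\Big\{\frac{(\nu-\hat\nu)^2}{N\sigma^2},c\Big\}\Big|=o_p(1).$$

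*(b) If $E(1/\pi)=\infty$, then $\hat\nu=S+o_p(V)$. For every $c>0$,*
$$\sup_{\nu\ge n}\big|\min\{R'(\nu),c\}-\min\{T(\nu),c\}\big|=o_p(1).$$

Part (b) assumes no regularity of the tail of $X$. To state its consequences, let
$$L(x)=E\{\pi^{-1}1(\pi^{-1}\le x)\}=E\{X^21(X\le x)\}.$$
Let $d=p+\min(K+1,n_g)$, where $n_g\le\infty$ is the number of support points of $g(Z)$.

**Theorem 2.** *Assume (C1) and (C2).*

*(a) The following are equivalent:*

* *(i) $L$ is slowly varying, that is, $L(2x)/L(x)\to1$ as $x\to\infty$;*
* *(ii) $R'(N)\overset d\to\chi_1^2$;*
* *(iii) $R(N,\alpha_0,\beta_0)\overset d\to\chi_d^2$;*
* *(iv) for some $k$, $\limsup\mathrm{pr}\{R'(N)>x\}\le\mathrm{pr}(\chi_k^2>x)$ for all $x$.*

*They imply $(\hat\nu-N)/\sigma_N\overset d\to N(0,1)$. Here $\sigma_N=\sigma\sqrt N$ if $E(1/\pi)<\infty$, and otherwise $\sigma_N\to\infty$ satisfies $NL(\sigma_N)/\sigma_N^2\to1$.*

*(b) Suppose $\mathrm{pr}\{\pi(Z)<t\}$ is regularly varying at zero with index $\tau\in(0,1)$. Choose $\sigma_N$ with $N\,\mathrm{pr}(X>\sigma_N)\to1$. Let $x_j=\Gamma_j^{-1/(1+\tau)}$, where the $\Gamma_j$ are the arrival times of a unit Poisson process, and let*
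$$Y_\tau=\lim_{\epsilon\downarrow0}\Big\{\sum_jx_j1(x_j>\epsilon)-\frac{1+\tau}\tau\epsilon^{-\tau}\Big\}.$$
*Then $\{(\hat\nu-N)/\sigma_N,R'(N)\}\overset d\to\{Y_\tau,\mathcal T(Y_\tau,x)\}$, and the limit is finite almost surely.*

*(c) If $\mathrm{pr}\{\pi(Z)<t\}$ is positive and slowly varying at zero, then $R'(N)\to\infty$ in probability.*

**Remark 1.** The arXiv version of LLLQZ states $K+p+2$ degrees of freedom in (iii). The entries of $\alpha$ sum to one, so one constraint is redundant and their matrix $V_{44}$ is singular as written. The correct number is $d$, which equals $K+p+1$ when $g(Z)$ is continuous.

### 2.4 An extension to finite samples

We now treat $\phi=(\beta,h)\in\mathbb R^p\times(0,1]^K$ as a free parameter of dimension $q=p+K$, with true value $\phi_0$. Fix a level $a\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$.

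For each candidate integer $\nu\ge\max(n,1)$, put
$$r=r_\nu=\lceil\log(\nu+1)\rceil,\qquad \delta_\nu=\frac a{\nu+1},\qquad \rho=\rho_\nu=Kr\Big\{2\nu\log\frac{2(q+2)^2}{\delta_\nu}\Big\}^{1/2}.$$
Let $X(O;\phi)=\Delta/\pi(Z;\phi)$ and $\mu=\sum_kkf_k$. Let $G(O;\phi)\in\mathbb R^q$ have components
$$G_\beta=\Delta\,1(|Z|\le r)\{D-\mu(Z;\phi)\}Z,\qquad G_k=h_k(1-\Delta)1(D=k)-(1-h_k)\Delta f_k(Z;\phi)$$
for $k=1,\dots,K$. Let $\dot G$ be the $(q+1)\times q$ Jacobian of $(X,G^\top)^\top$ in $\phi$, with each entry clipped to $[-Kr^2,Kr^2]$. All these functions vanish for uncaptured individuals.

Let $\mathcal C_\nu$ consist of the pairs $(\phi,\mathcal A)$, with $\mathcal A$ a $(q+1)\times q$ matrix, that satisfy the entrywise inequalities
$$\Big|\sum_{i\le n}G(O_i;\phi)\Big|\le\rho,\qquad \Big|\sum_{i\le n}1(D_i=k)(\Delta_i-h_k)\Big|\le\rho,\qquad \Big|\sum_{i\le n}\dot G(O_i;\phi)-\mathcal A\Big|\le r\rho,\tag{2}$$
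where $k=1,\dots,K$.

Split $\mathcal A$ into its first row $\mathcal A_X$ and the remaining square matrix $\mathcal A_G$. Using the Moore–Penrose inverse, set
$$\lambda=-(\mathcal A_G^\top)^+\mathcal A_X^\top,\qquad \kappa_*=Kr\|\lambda\|_1,\qquad \kappa_i=X(O_i;\phi)+\lambda^\top G(O_i;\phi)\quad(i\le n).$$
Put $\kappa_i=0$ for $n<i\le\nu$. The choice of $\lambda$ is designed to remove the first-order effect of $\phi$ on $\sum_i\kappa_i$.

Let $\mathrm{pr}_E$ denote probability over independent standard exponential variables $E_0,\dots,E_\nu$, with the data held fixed. With the convention $\sup\emptyset=0$, define
$$p_L(\nu)=\delta_\nu+\sup_{\mathcal C_\nu}\mathrm{pr}_E\Big\{\sum_{i=1}^\nu(\kappa_i-1)E_i\le(1+\kappa_*)E_0\Big\},\qquad \nu_L=\inf\{\nu:p_L(\nu)>a\}.$$
If a constant $\pi_*>0$ with $\pi(Z)\ge\pi_*$ almost surely is known, also define
$$p_U(\nu)=\delta_\nu+1(m\ge\pi_*\nu-\rho)\sup_{\mathcal C_\nu}\mathrm{pr}_E\Big\{\sum_{i=1}^\nu(1-\kappa_i)E_i\le(\pi_*^{-1}+\kappa_*)E_0\Big\}$$
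and $\nu_U=\sup\{\nu:p_U(\nu)>a\}$. Neither limit is randomized.

**Theorem 3.** *Statements about $\nu_U$ assume that $\pi(Z)\ge\pi_*$ almost surely.*

*(a) For every $N\ge1$, every $\phi_0\in\mathbb R^p\times(0,1]^K$ and every $F$,*
$$\mathrm{pr}(\nu_L\le N)\ge1-a,\qquad \mathrm{pr}(\nu_U\ge N)\ge1-a.$$

*(b) Under (C1) and (C3),*
$$\nu_L=\hat\nu-z_a\sigma\sqrt N+o_p(\sqrt N),\qquad \nu_U=\hat\nu+z_a\sigma\sqrt N+o_p(\sqrt N).$$
*These differ by $o_p(\sqrt N)$ from the endpoints of $\{\nu:R'(\nu)\le z_a^2\}$.*

*(c) Let $\tilde\nu$ be any lower limit with the guarantee in (a). Under (C1) and (C3), for every $x>0$,*
$$\limsup\mathrm{pr}(\tilde\nu>N-x\sigma\sqrt N)\le\Phi(x-z_a)=\lim\mathrm{pr}(\nu_L>N-x\sigma\sqrt N).$$

## 3 Examples

Take $K\ge2$ and $Z=(1,Y)^\top$ with nondegenerate $Y$ and slope $\beta_1>0$. Conditions (C1) and (C2) then hold. Since $\pi\sim Kh_1g$ as $g\to0$, the left tail of $Y$ determines the outcome.

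**A.** If $Y$ is normal or bounded below, (C3) holds. The likelihood ratio interval is asymptotically correct, and $\nu_L$ adds a finite-sample guarantee at no first-order cost.

**B.** Suppose $\mathrm{pr}(Y<-y)\sim Ce^{-y}$, as for a standard logistic or Laplace covariate.

* If $\beta_1<1$, (C3) holds.
* If $\beta_1=1$, (C3) fails but $L(x)\sim C'\log x$. The chi-square limits persist, and the error of $\hat\nu$ has order $(N\log N)^{1/2}$.
* If $\beta_1>1$, Theorem 2(b) applies with $\tau=1/\beta_1$. No chi-square calibration is asymptotically conservative at all levels.

**C.** If $Y$ has a Student distribution, Theorem 2(c) applies. The coverage of the likelihood ratio interval tends to zero at every nominal level, however many degrees of freedom $Y$ has.

The limit $\nu_L$ is valid at every $N$ in all three examples.

## 4 Discussion

The results cover fully observed covariates by taking every $h_k=1$. They do not cover zero recording probabilities, or missingness that depends on always-observed covariates.

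The limits in Theorem 3 involve a nonconvex optimization and conservative constants. We have not studied them numerically, and they may be wide in small populations. Their efficiency is proved only under (C1) and (C3), and the upper limit requires a known $\pi_*$.

## Appendix: Proofs

The letter $C$ denotes constants that may change. We write $\|\cdot\|$ for the Euclidean norm of a sequence. Sections A.1–A.4 assume (C1) and (C2).

### A.1 Preliminaries

**Lemma 1.**

*(i) $\|u\|^2\le2(1+\|u\|)\Psi(u)$.*

*(ii) For each $c$ there are $\epsilon,C>0$ such that $\Psi(u)\le c$, $\|v\|\le c$ and $\|v\|_\infty\le\epsilon$ imply*
$$|\Psi(u+v)-\Psi(u)-u^\top v-\|v\|^2/2|\le C\|v\|_\infty,\qquad |\Psi(u+v)-\Psi(u)|\le C\|v\|.$$

*(iii) If $x\ne0$ is nonnegative and $y<\sum_jx_j$, then $\mathcal T(y,x)=2\sup_\lambda\{\lambda y-\Psi(\lambda x)\}<\infty$, and the defining infimum is attained.*

*(iv) For each $c$, the function $\min(\mathcal T,c)$ is continuous on $\mathbb R\times(\ell^2\setminus\{0\})$.*

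*Proof.* Part (i) follows from $t-\log(1+t)\ge t^2/\{2(1+|t|)\}$.

For (ii), a bound on $\Psi(u)$ bounds $\|u\|$ and keeps every $u_j$ away from $-1$. The derivative of $t-\log(1+t)-t^2/2$ is $-t^2/(1+t)$. The first error is therefore at most $C\|v\|_\infty(\|u\|^2+\|v\|^2)$, and the second bound follows.

For (iii), put $t_j=(1+u_j)(1+\lambda x_j)$. Then
$$\Psi(u)+\Psi(\lambda x)+\lambda x^\top u=\sum_j(t_j-1-\log t_j)\ge0,$$
with equality when $u_j=-\lambda x_j/(1+\lambda x_j)$. This choice meets the constraint for some $\lambda>-1/\max_jx_j$, because $\sum_j\lambda x_j^2/(1+\lambda x_j)$ increases continuously from $-\infty$ to $\sum_jx_j$.

For (iv), a sequence $u$ feasible for $(y,x)$ becomes feasible for $(y',x')$ after adding a multiple of $x'$ of norm at most $(|y-y'|+\|u\|\|x-x'\|)/\|x'\|$. Apply (i) and (ii) in both directions. ∎

The functions $\log(\pi/g)$, $f_k$ and $\mu$ are smooth functions of $g\in[0,1]$, and $\nabla_\beta g=g(1-g)z$. Let $\mathcal B$ be a small closed cube centred at $\beta_0$, and put
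$$M(z)^2=|z|^2\sup_{\beta\in\mathcal B}\{1-g(z;\beta)\}.$$
On $\mathcal B$, the first derivatives of $\log\pi$ and $f_k$ are bounded by $CM$, and their second derivatives by $CM^2$. The supremum is attained at a vertex, so (C2) gives $E(\pi M^2)<\infty$. With $M_i=M(Z_i)$, it follows that
$$\sum_{i\le m}M_i^2=O_p(N),\qquad \max_{i\le m}M_i=o_p(\sqrt N).\tag{3}$$

Let $\ell_c(\beta)=\sum_{i\le m}\log f_{D_i}(Z_i;\beta)$. Each summand has gradient $(D-\mu)Z$ and Hessian $-\mathrm{var}_\beta(D\mid Z,\Delta=1)ZZ^\top$. This variance is positive and at most $C(1-g)$. Hence $\ell_c$ is concave, $W_c$ is finite and positive definite, and the Hessian obeys a uniform law of large numbers on $\mathcal B$.

With $\zeta=N^{-1/2}\nabla\ell_c(\beta_0)=O_p(1)$, we obtain
$$\ell_c(\beta_0+t/\sqrt N)-\ell_c(\beta_0)=t^\top\zeta-\tfrac12t^\top W_ct+o_p(1),\tag{4}$$
$$\ell_c(\beta_0)-\ell_c(\beta)\ge C^{-1}N\min(|\beta-\beta_0|^2,1)-O_p(1).\tag{5}$$
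The first is uniform for bounded $t$. The second holds on a small ball by Taylor's theorem, and extends uniformly to $\mathbb R^p$ by concavity.

### A.2 An exact decomposition and global localization

Using the true $h$, reparametrize by $1+u_i=\nu p_i\pi(Z_i;\beta)$. Then
$$\nu=\sum_{i\le m}\frac{1+u_i}{\pi(Z_i;\beta)},\qquad A_k:=\nu h_k\gamma_k=\sum_{i\le m}(1+u_i)f_k(Z_i;\beta).$$
Put $o_k=(1-h_k)/h_k$ and $\mathrm{dev}(x,y)=x\log(x/y)-x+y\ge0$, with $\mathrm{dev}(0,y)=y$. Let
$$J(\nu)=J_0(\nu)-J_0(\nu-n),\qquad J_0(x)=\log\Gamma(x+1)-x\log x+x.$$
The standard digamma bounds give $0<J_0'(x)<1/(2x)$. Also $J_0(1)-J_0(0)=1$. Thus
$$0\le J(\nu)\le\min\Big\{1+\tfrac12\log(n+1),\ \tfrac12\log\frac\nu{\nu-n}\Big\},\qquad |J'(\nu)|\le\frac1{2(\nu-n)}.\tag{6}$$

Up to terms free of the parameters, (1) equals
$$J(\nu)+(\nu-n)\log\frac{\nu\gamma_0}{\nu-n}+\sum_{k\ge1}m_k\log A_k+\sum_i\log(1+u_i)+\ell_c(\beta).$$
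Since $\nu-\nu\gamma_0=\sum_kA_k/h_k=\sum_i(1+u_i)+\sum_ko_kA_k$, this gives the identity
$$\ell=\mathrm{const}+J(\nu)+\ell_c(\beta)-\Psi(u)-\sum_{k\ge1}\mathrm{dev}(m_k,o_kA_k)-\mathrm{dev}(\nu-n,\nu\gamma_0).\tag{7}$$

**Lemma 2.** *Fix $c\ge0$. Uniformly over feasible $(\beta,u)$ with $\ell(\beta,u)\ge\ell(\beta_0,0)-c$, both $\sqrt N|\beta-\beta_0|$ and $\Psi(u)$ are $O_p(1)$.*

*Proof.* At $(\beta_0,0)$ we have $\nu=S=N+o_p(N)$, so this point is feasible with probability tending to one. There, each nontrivial deviance in (7) has arguments of order $N$ that differ by $O_p(\sqrt N)$. The deviances are therefore $O_p(1)$. By (5)–(7), on the stated set,
$$\Psi(u)+C^{-1}N\min(|\beta-\beta_0|^2,1)\le J(\nu)+O_p(1).\tag{8}$$
The first upper bound in (6) gives $\|u\|=O_p(\log N)$ and $\beta-\beta_0=o_p(1)$. Hence, for each fixed $x$,
$$\nu\ge\sum_i(1+u_i)\min\{1/\pi(Z_i;\beta),x\}\ge\sum_i\min(X_i,x)-Cx|\beta-\beta_0|\sum_iM_i-x\sqrt N\|u\|.$$
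The right side is $NE\min(X,x)+o_p(N)$. Letting $x\to\infty$ shows that $\nu\ge N-o_p(N)$, so $\nu-n\ge N\gamma_{00}-o_p(N)$. The second upper bound in (6) now gives $J(\nu)=O_p(1)$. Apply (8) again. ∎

With probability tending to one, the set in Lemma 2 is nonempty and compact, so a global maximizer exists. By the lemma, it suffices to work on *local sets*, where $t=\sqrt N(\beta-\beta_0)$ and $\Psi(u)$ are bounded. All remainders in the next subsection are uniform on these sets.

### A.3 Proof of Theorem 1

*The abundance.* By (3),
$$1/\pi(Z_i;\beta)=X_i\{1-N^{-1/2}t^\top\nabla\log\pi(Z_i)+O(M_i^2/N)\}.$$
The Cauchy–Schwarz inequality then gives
$$\nu=S+\mathbf X^\top u-N^{-1/2}t^\top\sum_iX_i\nabla\log\pi(Z_i)+o_p(V),\tag{9}$$
since the omitted terms are at most $CN^{-1/2}(\max_iM_i)V\{\|u\|+(\sum_iM_i^2/N)^{1/2}\}$.

Because $EX<\infty$, we have $V^2\le S\max_iX_i=o_p(N^2)$. Thus $\nu=S+O_p(V)=N+o_p(N)$. This proves consistency and shows that local points are feasible with probability tending to one. By (6), $J(\nu)=J(N)+o_p(1)$.

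*The weights.* Put
$$y=N^{-1/2}\sum_{i\le m}u_ie(Z_i),\qquad \eta=N^{-1/2}\Big\{\sum_{i\le m}e(Z_i)-NE(\pi e)\Big\},\qquad s=y+\eta,\qquad \theta=\binom ts.$$
Let $v$ be the orthogonal projection of $u$ onto the columns of the matrix with rows $e(Z_i)^\top$, and let $u^\perp=u-v$. We have $N^{-1}\sum_{i\le m}e(Z_i)e(Z_i)^\top\to I$ and $\max_{i\le m}|e(Z_i)|=o_p(\sqrt N)$. Hence $\|v\|^2=|y|^2+o_p(1)$ and $\|v\|_\infty=o_p(1)$. Lemma 1(ii) gives
$$\Psi(u)=\Psi(u^\perp)+\tfrac12|s-\eta|^2+o_p(1).\tag{10}$$
Conversely, $\theta$ and $u^\perp$ can be chosen freely, with $u^\perp$ orthogonal to those columns. If $\theta$ and $\Psi(u^\perp)$ are bounded, the same lemma gives $\Psi(u)=O_p(1)$.

*The deviances.* We have $f=He$ almost surely. Also $\sum_iu_i\{f(Z_i;\beta)-f(Z_i)\}=O_p(1)$ by (3). Taylor expansion therefore gives
$$A_k=Nh_k\gamma_{k0}+\sqrt N(Bt+Hs)_k+o_p(\sqrt N).\tag{11}$$
Define row vectors $l_0,\dots,l_K$ by
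$$l_0\theta=-\sum_{k\ge1}(Bt+Hs)_k/h_k,\qquad l_k\theta=o_k(Bt+Hs)_k\quad(k\ge1).$$
Put $q_0=\gamma_{00}$ and $q_k=(1-h_k)\gamma_{k0}$. Let $\omega_k=(m_k-Nq_k)/\sqrt N$, where $m_0=N-n$. Indices with $q_k=0$ are omitted. By (11), the deviances in (7) sum to
$$\sum_{k\ge0}(l_k\theta-\omega_k)^2/(2q_k)+o_p(1).\tag{12}$$

*The quadratic expansion.* Let $\psi$ stack $(D-\mu)Z$ and $e(Z)$ when $\Delta=1$. Let $\psi=l_k^\top/q_k$ when $\Delta=0$ and $D=k$. Since $\sum_kf_k=1$, we have $\sum_{k\ge0}l_k\theta=-s^\top E(\pi e)$, so $E\psi=0$. Moreover,
$$E\psi\psi^\top=\mathrm{diag}(W_c,I)+\sum_kl_k^\top l_k/q_k=\Omega.$$
It follows that
$$\xi:=N^{-1/2}\sum_{i\le N}\psi_i=\binom\zeta\eta+\sum_kl_k^\top\omega_k/q_k\overset d\to N(0,\Omega).$$
Substituting (4), (10) and (12) into (7) gives
$$\ell=\mathrm{const}-\Psi(u^\perp)+\theta^\top\xi-\tfrac12\theta^\top\Omega\theta+o_p(1).$$
With $\tilde\theta=\Omega^{-1}\xi$, we conclude that
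$$2(\max\ell-\ell)=2\Psi(u^\perp)+(\theta-\tilde\theta)^\top\Omega(\theta-\tilde\theta)+o_p(1).\tag{13}$$
At a maximizer, $\theta=\tilde\theta+o_p(1)$ and $\|u^\perp\|=o_p(1)$. This proves the assertion about $\hat\beta$.

*Part (a).* Here $1/\pi=(Ee)^\top e$ and $V=O_p(\sqrt N)$. Also $EM<\infty$ by the Cauchy–Schwarz inequality. Thus (9) becomes
$$\nu=N+\sqrt N\,w^\top\theta+o_p(\sqrt N).\tag{14}$$
Together with (11) and $\gamma_k=A_k/(\nu h_k)$, this proves joint normality.

The quadratic form in (13) is at least $\{w^\top(\theta-\tilde\theta)\}^2/\sigma^2$, which gives the lower bound for $R'$. Equality holds on the line $\theta=\tilde\theta+x\Omega^{-1}w$. Take $u^\perp=0$ on that line and use continuity in $x$ to reach the prescribed $\nu$ exactly. This gives the upper bound.

*Part (b).* Now $V^2/N\to\infty$ in probability. For fixed $x$,
$$N^{-1/2}\sum_iX_iM_i\le xS/\sqrt N+V\Big\{N^{-1}\sum_{i\le m}M_i^21(M_i>x)\Big\}^{1/2}.$$
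Letting $x\to\infty$ shows that the left side is $o_p(V)$. Since $e$ is now bounded, $|\mathbf X^\top v|\le S\|v\|_\infty=O_p(\sqrt N)=o_p(V)$. Hence
$$\nu=S+\mathbf X^\top u+o_p(V)=S+\mathbf X^\top u^\perp+o_p(V).\tag{15}$$
In particular, $\hat\nu=S+o_p(V)$.

Suppose $R'(\nu)\le c$, and take a point within $1/N$ of the constrained supremum. By (15), adding to its $u^\perp$ a multiple of $\mathbf X$ of norm $o_p(1)$ makes it feasible for $T(\nu)$. Lemma 1(ii) and (13) give $T(\nu)\le R'(\nu)+o_p(1)$.

Conversely, suppose $T(\nu)\le c$, with minimizer $u^*$. For $|\delta|\le\epsilon$, take the point with $\theta=\tilde\theta$ and $u^\perp=(u^*+\delta\mathbf X/V)^\perp$. By (15), its abundance is $\nu+\delta V+o_p(V)$. This is continuous in $\delta$, so it equals $\nu$ for some $\delta$, with probability tending to one. By (10), (13) and Lemma 1(ii),
$$R'(\nu)\le T(\nu)+C\epsilon+o_p(1).$$
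Both bounds are uniform in $\nu$. Let $\epsilon\downarrow0$. ∎

### A.4 Proof of Theorem 2

*Sufficiency in (a).* Fixing $(\nu,\alpha,\beta)$ at the truth imposes exactly
$$t=0,\qquad Hs=0,\qquad S+\mathbf X^\top u=N.$$
Suppose first that $E(1/\pi)<\infty$. These constraints say that $\theta=0$, because $f$ and $1/\pi$ span $\mathcal E$. By (13), $R(N,\alpha_0,\beta_0)=\xi^\top\Omega^{-1}\xi+o_p(1)$. The space $\pi\mathcal E$ consists of the polynomials in $g$ of degree at most $K$, so $p+\dim\mathcal E=d$. This proves (iii). Theorem 1(a) gives (ii) and normality.

Now suppose $E(1/\pi)=\infty$ and (i) holds. Then $n_g=\infty$ and $\dim\mathcal E=K$. Slow variation of $L$ implies (Feller, 1971, Section XVII.5)
$$N\,\mathrm{pr}(X>\epsilon\sigma_N)\to0\quad(\epsilon>0),\qquad NE\{X1(X>\sigma_N)\}/\sigma_N\to0.$$
The variables $X_i1(X_i\le\sigma_N)/\sigma_N$ satisfy Lindeberg's condition, since $N\{L(\sigma_N)-L(\epsilon\sigma_N)\}/\sigma_N^2\to0$. It follows that $V/\sigma_N\to1$ and $\max_iX_i/V\to0$ in probability.

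Their sum is asymptotically uncorrelated with $\xi$. Indeed, $\sqrt N/\sigma_N\to0$, and for every $x$,
$$E\{|\psi|X1(X\le\sigma_N)\}\le x+[E\{|\psi|^21(|\psi|>x)\}L(\sigma_N)]^{1/2}.$$
So $\xi$ and $(S-N)/\sigma_N$ have independent normal limits, the latter standard.

Any $u$ feasible for $T(N)$ equals $(N-S)\mathbf X/V^2$ plus a vector orthogonal to $\mathbf X$. Lemma 1(ii) therefore gives $T(N)=(S-N)^2/V^2+o_p(1)$. Theorem 1(b) now yields (ii) and normality. The last two paragraphs of its proof, with $\theta=0$ in place of $\tilde\theta$, give
$$R(N,\alpha_0,\beta_0)=\xi^\top\Omega^{-1}\xi+T(N)+o_p(1)\overset d\to\chi^2_{p+K+1}.$$

*Necessity in (a).* Both (ii) and (iii) imply (iv), since $R'(N)\le R(N,\alpha_0,\beta_0)$. Assume (iv). We may suppose $EX^2=\infty$, as otherwise (i) is immediate. By Theorem 1(b),
$$\limsup\mathrm{pr}\{T(N)>2x\}\le C(1+x)^ke^{-x}\qquad(x\ge0).\tag{16}$$

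Let $Q(s)=E\min(s^2X^2,sX)$, and choose $s_N$ with $NQ(s_N)=1$. Since $Q(s)/s^2\to\infty$ as $s\downarrow0$, we have $Ns_N^2\to0$. Fix $v\ge1$ and put $s=vs_N$, so that $NQ(s)\le v^2$. Define
$$a_N(v)=NE(sX-1)_+\le v^2,\qquad U=e^{sN}\prod_{i\le N}(1-sX_i)_+.$$
Lemma 1(iii), with $\lambda=-s$, gives $U\le e^{T(N)/2}$. Independence gives
$$EU=e^{sN}\{1-s+a_N(v)/N\}^N=e^{a_N(v)+o(1)}.$$

Under the law with density $U/EU$, the $X_i$ remain independent, and $\log U\le\sum_{i\le N}s(1-X_i)$. We have $y(1-y)_+=y-\min(y^2,y)$ for $y\ge0$, and $1/2\le E(1-sX)_+\le1$ for large $N$. Under the new law, that sum therefore has mean at most $v^2$ and variance at most $2v^2$.

By Chebyshev's inequality, the new law gives $\{\log U\le3v^2\}$ probability at least $1/2$. Thus
$$\tfrac12EU\le E\{U1(\log U\le3v^2)\}\le1+\int_0^{3v^2}e^x\,\mathrm{pr}\{T(N)>2x\}\,dx.$$
By (16) and the reverse Fatou lemma, $\limsup a_N(v)\le C(1+\log v)$.

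The function $a_N$, extended to $v\ge0$, is convex and vanishes at zero. Hence $a_N(2)\le2a_N(v)/v$ for $v\ge2$. Letting $N$ and then $v$ tend to infinity gives $a_N(2)\to0$.

Put $x_N=1/s_N$. Then $NE\{X1(X>x_N)\}/x_N\le a_N(2)\to0$. Together with $NQ(s_N)=1$, this yields
$$N\,\mathrm{pr}(X>x_N)\to0,\qquad NL(x_N)/x_N^2\to1.$$
Since $Q(s)/s$ is nondecreasing, $x_{N+1}\le2x_N$. By monotonicity, $x^2\mathrm{pr}(X>x)/L(x)\to0$ as $x\to\infty$. Finally, $L(2x)-L(x)\le4x^2\mathrm{pr}(X>x)$, which proves (i).

*Part (b).* We have $\mathrm{pr}(X>x)=E\{\pi1(\pi<1/x)\}$. By Karamata's theorem, this is regularly varying with index $-(1+\tau)$. For such tails, $(S-N)/\sigma_N$ and the decreasing order statistics of the $X_i/\sigma_N$ converge jointly, coordinatewise, to $Y_\tau$ and $(x_j)$ (LePage, Woodroofe and Zinn, 1981).

The convergence holds in $\mathbb R\times\ell^2$, because
$$NL(\epsilon\sigma_N)/\sigma_N^2\to(1+\tau)\epsilon^{1-\tau}/(1-\tau),$$
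which vanishes as $\epsilon\downarrow0$. The function $\mathcal T$ is unchanged by a common rescaling of its arguments, by reordering coordinates, and by appending zeros. Lemma 1(iv) and Theorem 1(b) give the limit. It is finite by Lemma 1(iii), since $\sum_jx_j=\infty$.

*Part (c).* The function $\bar L(x)=E\{X1(X>x)\}=\mathrm{pr}(\pi<1/x)$ is slowly varying, so $EX^2=\infty$. Integration by parts and Karamata's theorem give
$$\mathrm{pr}(X>x)=o\{\bar L(x)/x\},\qquad L(x)=o\{x\bar L(x)\}.$$
Choose $\sigma_N\sim N\bar L(\sigma_N)$. Truncation at $\sigma_N$ shows that $(S-N)/\sigma_N\to-1$ and $V/\sigma_N\to0$ in probability. Every $u$ feasible for $T(N)$ has $\|u\|\ge|S-N|/V\to\infty$. Apply Lemma 1(i) and Theorem 1(b). ∎

### A.5 Proof of Theorem 3

We use the following theorem of Vlassis and Thomas (2026), also stated as Theorem 2.1 of Ming et al. (2026).

> If $x_1,\dots,x_N$ are independent nonnegative random variables with means at most one, then $\mathcal K=\mathrm{pr}_E\{\sum_{i=1}^N(x_i-1)E_i\le E_0\}$ satisfies $\mathrm{pr}(\mathcal K\le b)\le b$ for all $b\in[0,1]$.

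**Part (a).** Take $\nu=N$ and the deterministic pair $(\phi_0,NE\dot G(O;\phi_0))$. At $\phi_0$, both $G$ and $1(D=k)(\Delta-h_k)$ have mean zero and entries bounded by $Kr$.

The conditions in (2), together with $m\ge NE\pi-\rho$, comprise at most $(q+2)^2$ scalar inequalities. By Hoeffding's inequality, they all hold at this pair with probability at least $1-\delta_N$.

For this pair, $\lambda$ is deterministic. In the original labelling, the $\kappa_i$ are therefore independent. They have mean one and are at least $-\kappa_*$. Apply the quoted theorem to $x_i=(\kappa_i+\kappa_*)/(1+\kappa_*)$. On the event above, $p_L(N)\ge\delta_N+\mathcal K$. Hence
$$\mathrm{pr}(\nu_L>N)\le\delta_N+\mathrm{pr}(\mathcal K\le a-\delta_N)\le a.$$
For $\nu_U$, we have $\kappa_i\le\pi_*^{-1}+\kappa_*$ and $E\pi\ge\pi_*$. The same argument applies with $x_i=1+(1-\kappa_i)/(\pi_*^{-1}+\kappa_*)$.

**Part (b).** *Step 1: the limiting weights.* Let $G^0$ be $G$ without the factor $1(|Z|\le r)$. Near $\phi_0$, the first and second derivatives of $(X,G^0)$ are bounded by $C\Upsilon$, where
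$$\Upsilon=1+\Delta|Z|^4\sup_{\beta\in\mathcal B}e^{-\beta^\top Z}.$$
Since $\pi(z)\le Ke^{\beta_0^\top z}$, (C3) gives $E\Upsilon^2<\infty$ for small $\mathcal B$. The first derivatives of $G^0_\beta$ are at most $C\Delta(1-g)|Z|^2$. Truncation therefore changes them by at most $C\Upsilon/r^2$.

Let $\mathcal A^0$ be the expected unclipped Jacobian of $(X,G^0)$ at $\phi_0$. We use $h_l\,\partial f_k/\partial h_l=f_k\{1(k=l)-f_l\}$ and $\nabla_\beta f_k=f_k(k-\mu)z$. After multiplying each $h_l$ column by $h_l$, the matrix $\mathcal A^0$ becomes
$$\begin{pmatrix}-E\nabla^\top\log\pi&-Ef^\top\\-W_c&-B^\top\\-\mathrm{diag}(1-h_k)B&\mathrm{diag}(h_k^2\gamma_{k0})+\mathrm{diag}(1-h_k)HH^\top\end{pmatrix}.\tag{17}$$
In the last two block rows, the Schur complement of $-W_c$ is
$$\mathrm{diag}(h_k^2\gamma_{k0})+\mathrm{diag}(1-h_k)(HH^\top+BW_c^{-1}B^\top).$$
This is invertible, because a product of two positive semidefinite matrices has nonnegative eigenvalues. Hence there is a unique $\lambda^0=(\lambda_\beta^\top,\lambda_1,\dots,\lambda_K)^\top$ with
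$$\mathcal A_X^0+\lambda^{0\top}\mathcal A_G^0=0.\tag{18}$$
Put $\kappa^0=X+\lambda^{0\top}G^0$, evaluated at $\phi_0$.

*Step 2: comparison with $\hat\nu$.* Define $s_0$ by
$$s_0^\top e=1/\pi-\sum_k(1-h_k)\lambda_kf_k-1,$$
and let $\theta_0$ stack $\lambda_\beta$ and $s_0$. Then $\kappa^0-1=\theta_0^\top\psi$ on complete cases.

By (17), the $h$ coordinates of (18) say that
$$(B\lambda_\beta+Hs_0)_k=h_k\gamma_{k0}(h_k\lambda_k-1).$$
This extends the identity to captured individuals with missing covariates. Both sides have mean zero and are constant on $\{D=0\}$, so they agree there too.

For any $\theta=(t^\top,s^\top)^\top$, direct calculation now gives
$$\theta^\top\Omega\theta_0=E(\kappa^0\theta^\top\psi)=t^\top W_c\lambda_\beta+\sum_k(1-h_k)\lambda_k(Bt)_k+s^\top Ee=\theta^\top w.$$
The last step uses the $\beta$ coordinates of (18). Thus $\theta_0=\Omega^{-1}w$. By (14),
$$\hat\nu=\sum_{i\le N}\kappa_i^0+o_p(\sqrt N),\qquad \mathrm{var}(\kappa^0)=\sigma^2.\tag{19}$$

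*Step 3: uniform control over $\mathcal C_\nu$.* Consider $n\le\nu\le CN$. With probability tending to one, $n\ge N(1-\gamma_{00})/2$. On that event, $r\asymp\log N$ lies in a deterministic set of bounded size, and $\rho\asymp\sqrt N(\log N)^{3/2}$.

At $\phi_0$, the first two sums in (2) are $O_p(\sqrt N)$. So all these sets $\mathcal C_\nu$ are nonempty with probability tending to one. The bounds below are uniform over them.

The second constraint in (2) places $h$ within $O_p(\rho/N)$ of its true value. Hence $\sum_iG_\beta(O_i;\beta_0,h)=O_p(\rho)$. The map $\beta\mapsto\sum_iG_\beta(O_i;\beta,h)$ is the gradient of a concave function. Near $\phi_0$, its Hessian is at most $-C^{-1}NI$ with probability tending to one. This follows from (C1) by retaining only the covariates in a large fixed ball. Monotonicity of the gradient gives
$$C^{-1}N\min(|\beta-\beta_0|,1)\le\Big|\sum_i\{G_\beta(O_i;\beta,h)-G_\beta(O_i;\beta_0,h)\}\Big|=O_p(\rho).$$
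Therefore $|\phi-\phi_0|=O_p(\rho/N)$.

On a ball of this radius, the summed Jacobian of $(X,G)$, clipped or not, equals $N\mathcal A^0+O_p(N/r^2)$. There are four contributions:

* the sampling error at $\phi_0$ is $O_p(\sqrt N)$;
* moving $\phi$ contributes $O_p(\rho)$;
* truncation contributes at most $C\sum_i\Upsilon_i/r^2$;
* clipping contributes at most $C\sum_i\Upsilon_i^2/r^2$.

The third constraint in (2) now gives $\lambda=\lambda^0+O_p(r^{-2})$.

By the first constraint, replacing $\lambda$ by $\lambda^0$ changes $\sum_i\kappa_i$ by $O_p(\rho/r^2)=o_p(\sqrt N)$. By (18) and the Jacobian bound, then replacing $\phi$ by $\phi_0$ changes it by the same order. Finally, $G-G^0$ at $\phi_0$ has mean zero and second moment tending to zero. With (19) and the derivative bounds, this proves
$$\sum_{i\le n}\kappa_i=\hat\nu+o_p(\sqrt N),\qquad \sum_{i\le n}(\kappa_i-\kappa_i^0)^2=o_p(N),\qquad \kappa_*=O_p(\log N).$$

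*Step 4: inversion.* Given the data, $\sum_{i=1}^\nu(\kappa_i-1)E_i$ has mean $\hat\nu-\nu+o_p(\sqrt N)$ and variance $N\sigma^2+\nu-N+o_p(N)$. Its largest absolute coefficient is $o_p(\sqrt N)$.

Use the Berry–Esseen inequality when $|\nu-\hat\nu|\le x\sqrt N$ and Chebyshev's inequality otherwise, and then let $x\to\infty$. Uniformly for $n\le\nu\le CN$,
$$p_L(\nu)=\Phi\{(\nu-\hat\nu)/(\sigma\sqrt N)\}+o_p(1).$$
This gives the expansion of $\nu_L$.

The supremum in $p_U$ has the complementary limit. Its indicator vanishes for $\nu>CN$ when $C$ is large. For $\nu=N+O(\sqrt N)$, the indicator equals one with probability tending to one. This gives the expansion of $\nu_U$. Theorem 1(a) supplies the comparison with the likelihood ratio endpoints.

**Part (c).** The equality follows from (b). For the inequality, fix $x'>x$ and take $\theta=(t^\top,s^\top)^\top=-x'\Omega^{-1}w/\sigma$. Put
$$\beta'=\beta_0+t/\sqrt N,\qquad \bar s(z)=s^\top e(z)\,1\{|s^\top e(z)|\le N^{1/4}\}.$$
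Define an alternative population, with the same $h$, by
$$N'F'(dz)=c_NN\{1+\bar s(z)/\sqrt N\}\frac{\pi(z)}{\pi(z;\beta')}F(dz).$$
Here $F'$ is a probability measure, and $c_N=1+O(1/N)$ makes the total mass $N'$ an integer. The derivative bounds of Step 1 give
$$N'=N-x'\sigma\sqrt N+o(\sqrt N),\qquad A_k':=N'h_k\gamma_k'=Nh_k\gamma_{k0}+\sqrt N(Bt+Hs)_k+o(\sqrt N),$$
where $\gamma_k'=\int b_k(z;\beta')F'(dz)$.

The algebra leading to (7) also applies to the log density of the data under this alternative. The only change is that $-\Psi(u)$ is replaced by
$$\sum_{i\le m}\log[c_N\{1+\bar s(Z_i)/\sqrt N\}]-\sum_kA_k'+NE\pi=s^\top\eta-\tfrac12|s|^2+o_p(1).$$
Here we used $\sum_kA_k'=c_N\{NE\pi+\sqrt NE(\pi\bar s)\}$. By (4), (6) and (12), the log likelihood ratio of the alternative to the truth is, under the truth,
$$\theta^\top\xi-\tfrac12\theta^\top\Omega\theta+o_p(1)\overset d\to N(-x'^2/2,x'^2).$$

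The event $\{\tilde\nu>N'\}$ has probability at most $a$ under the alternative. By Le Cam's third lemma and the Neyman–Pearson lemma, its probability under the truth has upper limit at most $\Phi(x'-z_a)$. Eventually $N'<N-x\sigma\sqrt N$. Letting $x'\downarrow x$ completes the proof. ∎
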